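# Robust stabilization from closed-loop counter-examples: efficient controllers and their unavoidable transients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time linear systems with $n$ measured states and $m$ inputs, whose matrices vary arbitrarily in a known compact set. Counter-example guided synthesis for such systems relies on a verifier whose task is NP-hard. We show that, if the learner runs in closed loop, one *linear* optimization over the uncertainty set per time step can replace this verifier. If the system is quadratically stabilizable by a linear gain at rate $\gamma$, the resulting controller attains the rate $(1+\delta)\gamma$ on every trajectory. Its transient is at most $\kappa^{O((n+m)/\delta)}$, where $\kappa$ measures conditioning. For interval uncertainty it runs in polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, stabilizing linear time-invariant controllers for such systems cannot be found in polynomial time, and every deterministic polynomial-time controller suffers transients $\exp(n^{1-\nu})$ for each $\nu>0$. Using convex least squares over the convex hull of the set, we also remove the quadratic hypothesis. For fixed $\delta$, we match within $1+\delta$ the rate of any linear or affinely gain-scheduled controller, with quasi-polynomial cost per step and quasi-polynomial log-transient. For the gain-scheduled benchmark, an oracle lower bound shows that such a log-transient is necessary.

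## I. Introduction

Robust control asks for one feedback law that works for every plant in a given set. A common quadratic Lyapunov function turns this requirement into linear matrix inequalities (LMIs), one per extreme plant [1]. There are usually exponentially or infinitely many of these, so tractable methods give something up. Safe relaxations tolerate less uncertainty, by a factor of up to $\pi/2$ for interval matrices [2]. Randomized methods leave a small fraction of the plants uncovered [3], [4].

Masti, Fabiani, Gnecco and Bemporad [5] avoid both losses, for compact sets of any shape, through *counter-example guided inductive synthesis* (CEGIS). Two steps alternate:

1. A *learner* proposes a Lyapunov function and a gain that suit the plants collected so far.
2. A *verifier* searches the whole set, by global optimization, for a plant on which the proposal fails.

They prove finite termination. However, a single verification is NP-hard already for interval matrices [6], so bounds on the number of iterations, such as those in [4], [7], do not yield an efficient method. Moreover, systems without a quadratic Lyapunov function are out of reach. It is therefore natural to ask whether robust control must be either conservative or intractable.

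We show that there is a third possibility. The verifier is hard because it must find a plant, a state and a successor direction together. In closed loop the last two are *measured*, and what remains is a linear problem. A violation that never appears along the trajectory need not be found at all. Our contributions are the following:

- For any compact set that is quadratically stabilizable by a linear gain, one linear optimization per step gives the decay rate to within a factor $1+\delta$. The log-transient is linear in $n+m$, up to conditioning and accuracy factors (Theorem 1).
- With one convex least-squares problem per step, we match within $1+\delta$ any linear controller, of any order, whether or not it has a quadratic Lyapunov function. For fixed $\delta$, cost and log-transient are quasi-polynomial (Theorem 2).
- If $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, no polynomial-time design of linear time-invariant (LTI) controllers achieves the first result for interval systems. Its transient is also nearly optimal among deterministic polynomial-time controllers (Theorem 3).
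- For deterministic controllers with oracle access to the set, the quasi-polynomial log-transient is necessary for the gain-scheduled benchmark of Theorem 2. Against nonlinear benchmarks, no quasi-polynomial bound is possible (Theorem 4).

Correcting a controller when a measured inequality fails is an old idea, going back to Yakubovich's finitely convergent algorithms [8]. An offline version for common Lyapunov functions is given in [9]. Trying all candidate controllers in turn [10] is very general, but its transient bounds are doubly exponential [11]. The efficient scheme in [11] requires full actuation and tolerates model errors of order $1/\sqrt n$. Consistent-model methods learn a fixed parameter with the help of a robust design oracle [12], or require slow or infrequent variation [13]. Here the plant may jump across the whole set at every step, and what is learned is the solution of the robust design problem itself.

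Exponential transients are known to be necessary when the plant is unknown [14]. In Theorem 3 the uncertainty set is known exactly and the obstruction is computational. Likewise, nonlinear or dynamic feedback can be necessary for a robust controller to exist [15], [16], whereas here it makes one computable.

We state the problem in §II, construct the controllers in §III, discuss their cost in §IV and prove the lower bounds in §V.

## II. Problem definition and preliminaries

Consider

$$\Sigma:\quad x(k+1)=A(k)x(k)+B(k)u(k)+w(k),\tag{1}$$

where $x\in\mathbb R^n$ is measured, $u\in\mathbb R^m$, and $w$ is an unknown disturbance. Put $d=n+m$, $z=(x,u)$, $G=[A\ B]$ and $E=[I_n\ 0]$. The plants $G(k)\in\Omega$ are not measured and may be chosen by an adversary who knows the controller. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|x|_P=(x^\top Px)^{1/2}$.

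**Standing Assumption 1.** $\Omega$ is nonempty and compact, and $\|G\|\le\beta$ on $\Omega$, with $\beta\ge1$. $\square$

Let $\gamma\in(0,1]$ and $c\ge1$. We call $\Sigma$ *$(\gamma,c)$-quadratically stabilizable* if there are $P_*,K_*$ with $I\preceq P_*\preceq c^2I$ and $\|K_*\|\le c$ such that

$$|(A+BK_*)x|_{P_*}\le\gamma|x|_{P_*}\qquad\text{for all }x\text{ and all }[A\ B]\in\Omega.\tag{2}$$

This is the kind of certificate sought in [5]. Our second benchmark consists of the linear parameter-varying (LPV) controllers

$$\chi(k+1)=F_k(G(k))\begin{bmatrix}\chi(k)\\x(k)\end{bmatrix},\qquad u(k)=D_k\begin{bmatrix}\chi(k)\\x(k)\end{bmatrix},\qquad\chi(0)=0,\tag{3}$$

where each $F_k(\cdot)$ is affine and $\chi$ has any dimension. We call $\Sigma$ *$(\gamma,c)$-LPV stabilizable* if some such controller ensures $|z(k)|\le c\gamma^k|x(0)|$ on all trajectories with $w=0$. The class (3) contains all static, dynamic and time-varying linear controllers. Its members may even use past plants, which our controllers cannot measure.

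Given $\delta\in(0,1]$, we set $\rho=(1+\delta)\gamma$ and seek a controller for which every trajectory satisfies

$$|z(k)|\le C\Big(\rho^k|x(0)|+\sum_{j<k}\rho^{k-1-j}|w(j)|\Big).\tag{4}$$

We call $C$ the *transient*. For $\rho<1$, (4) is exponential input-to-state stability.

We use four published facts.

- **(F1)** (John; see [17].) Let $\{|x|_P\le1\}$ be the ellipsoid of least volume containing a symmetric convex body $S\subset\mathbb R^n$. There are finitely many $x_i\in S$ and $\omega_i>0$ with $\sum\omega_ix_ix_i^\top=P^{-1}$ and $\sum\omega_i=n$.
- **(F2)** (Barycentric spanners [18], applied to $\{(1,G):G\in\Omega\}$.) Let $p\le nd$ be the dimension of the affine hull of $\Omega$. Polynomially many linear optimizations over $\Omega$ produce an affine basis $\bar G_0,\dots,\bar G_p\in\Omega$ whose barycentric coordinates satisfy $|\lambda_i(G)|\le2$ on $\operatorname{conv}\Omega$.
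- **(F3)** [19] It is NP-hard to approximate the value of a maximum cut within any constant factor below $17/16$.
- **(F4)** [17] A uniformly random unit vector $v\in\mathbb R^h$ satisfies $|v^\top g|>\eta|g|$ with probability at most $2e^{-h\eta^2/2}$, for each fixed $g$.

## III. Control design through closed-loop counter-examples

### A. The learner task

The learner stores a positive definite $d\times d$ matrix $H$, initially $I$, partitioned according to $z=(x,u)$. It proposes

$$K=-H_{uu}^{-1}H_{ux},\qquad P=(EH^{-1}E^\top)^{-1}.\tag{5}$$

Thus $|x|_P^2=\min_u z^\top Hz$, and the minimum is attained at $u=Kx$. Set

$$\mu=(1+\delta)\gamma^2,\qquad\alpha=\frac\delta8,\qquad\tau=\frac{\delta^2}{200d},\qquad\kappa=\frac{3\beta^2c^4}{\delta\gamma^2}.$$

The number $\kappa$ is used only in the analysis. For $\hat G\in\Omega$ and $y\in\mathbb R^n\setminus\{0\}$, let

$$a=\hat G^\top y,\qquad b=E^\top y,\qquad r=\frac{a^\top H^{-1}a}{\mu\,b^\top H^{-1}b}.\tag{6}$$

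We call $(\hat G,y)$ a *counter-example* if $r>1+\delta$. The learner then replaces $H$ by

$$H^+=H+\frac{\alpha}{b^\top H^{-1}b}\Big(\frac{aa^\top}{\mu}-bb^\top\Big)+R,\tag{7}$$

where $R$ is any symmetric matrix with $\tau I\preceq R\preceq3\tau I$. The freedom in $R$ will absorb rounding. We analyze (7) with the log-determinant divergence, a potential familiar from metric learning [20].

**Lemma 1.** *Let $\Sigma$ be $(\gamma,c)$-quadratically stabilizable. Along any sequence of counter-examples, $H^+\preceq rH$ at each update, and*

$$\frac{\delta}{25d}I\preceq H\preceq2\kappa(1+d\log\kappa)I,\qquad\sum_{\rm updates}\log r\le\frac{18\,d\log\kappa}{\delta}.\tag{8}$$

*There are at most $27\,\delta^{-2}d\log\kappa$ updates.* $\square$

*Proof.* By Cauchy–Schwarz, $gg^\top\preceq(g^\top H^{-1}g)H$ for every $g$. Taking $g=b$ gives $H^+\succeq(1-\alpha)H+\tau I$. By induction $H\succeq(\tau/\alpha)I$, which is the lower bound in (8). Hence $R\preceq3\alpha H$, and taking $g=a$ gives

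$$H^+\preceq(1+\alpha r+3\alpha)H\preceq rH,$$

where the last step uses $r>1+\delta$.

Next we build a comparison matrix. Let $X=P_*^{-1}$, $s=\delta\gamma^2/(\beta c)^2\le1$, and

$$Z=\begin{bmatrix}I\\K_*\end{bmatrix}X\begin{bmatrix}I\\K_*\end{bmatrix}^\top+sI,$$

so that $sI\preceq Z\preceq3c^2I$. Condition (2) is equivalent to $(A+BK_*)X(A+BK_*)^\top\preceq\gamma^2X$. Since $X\succeq c^{-2}I$, we get $GZG^\top\preceq\gamma^2X+s\beta^2I\preceq\mu X\preceq\mu EZE^\top$. Thus $Z_*=Z/(3c^2)$ satisfies

$$\kappa^{-1}I\preceq Z_*\preceq I,\qquad GZ_*G^\top\preceq\mu EZ_*E^\top\quad(G\in\Omega).\tag{9}$$

Define $\Phi(H)=\operatorname{tr}(HZ_*)-\log\det(HZ_*)-d$. It is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda>0$ of $HZ_*$. Hence $\Phi\ge0$, and $\Phi(I)\le d\log\kappa$.

By (9), $a^\top Z_*a\le\mu\,b^\top Z_*b$. An update therefore raises the trace term by at most $3\tau d$. Dropping $R$ and using the determinant formula for a rank-two perturbation,

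$$\frac{\det H^+}{\det H}\ge(1+\alpha r)(1-\alpha)+\frac{\alpha^2(a^\top H^{-1}b)^2}{\mu(b^\top H^{-1}b)^2}\ge(1-\alpha^2)\,r^{\alpha/(1+\alpha)}.$$

The last step is the weighted AM–GM inequality. Now $\alpha/(1+\alpha)\ge\delta/9$, $\log(1-\alpha^2)\ge-\delta^2/63$ and $\log r\ge2\delta/3$. Therefore

$$\Phi(H)-\Phi(H^+)\ge\frac\delta9\log r-\frac{\delta^2}{63}-\frac{3\delta^2}{200}\ge\frac{\delta}{18}\log r\ge\frac{\delta^2}{27}.$$

Summation bounds both $\sum\log r$ and the number of updates. Finally, each eigenvalue of $HZ_*$ satisfies $\lambda/2-1\le\lambda-1-\log\lambda\le d\log\kappa$. Together with $Z_*\succeq\kappa^{-1}I$, this gives the upper bound on $H$. ∎

### B. The verifier task

Suppose that $z=(x,Kx)$ has been applied and $x^+=Gz+w\ne0$ has been measured. The verifier computes

$$y=Px^+,\qquad\hat G\in\arg\max_{G'\in\Omega}\ y^\top G'z.\tag{10}$$

The objective is linear in $G'$. This test may miss most violations of the Lyapunov inequality, but it cannot miss one that has just occurred.

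**Lemma 2.** *Let $y=Px^+$ and let $\hat G$ satisfy $y^\top\hat Gz\ge y^\top Gz$. With $r$ as in (6),*

$$|x^+|_P\le\sqrt{\mu r}\,|x|_P+|w|_P.\qquad\square$$

*Proof.* By (5), $b^\top H^{-1}b=y^\top P^{-1}y=|x^+|_P^2$ and $z^\top Hz=|x|_P^2$. Hence

$$|x^+|_P^2=y^\top Gz+y^\top w\le a^\top z+|x^+|_P|w|_P.$$

Moreover, $a^\top z\le(a^\top H^{-1}a)^{1/2}(z^\top Hz)^{1/2}=\sqrt{\mu r}\,|x^+|_P|x|_P$. Divide by $|x^+|_P$. ∎

### C. The proposed closed-loop scheme

Filled bullets mark the learner's steps and empty bullets the verifier's.

> **Algorithm 1: Closed-loop CEGIS**
>
> **Initialization:** choose $\gamma,\delta$ and set $H=I$.
>
> **Iteration** ($k=0,1,\dots$):
>
> • Compute $P,K$ from (5) and apply $u(k)=Kx(k)$.
>
> ◦ Measure $x(k+1)$. If it is zero, end the iteration. Otherwise solve (10) and compute $r$ from (6).
>
> • If $r>1+\delta$, update $H$ by (7).

**Theorem 1.** *Let $\Sigma$ be $(\gamma,c)$-quadratically stabilizable and $\delta\in(0,1]$. Algorithm 1 uses $O(d^3)$ arithmetic operations and at most one linear optimization over $\Omega$ per step. For all plant and disturbance sequences, it makes at most $27\,\delta^{-2}d\log\kappa$ updates and satisfies (4) with*

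$$C=C_0\,\kappa^{18d/\delta},\qquad C_0=\big(50\,d\kappa(1+d\log\kappa)/\delta\big)^{1/2}.$$

*On any time interval without updates, (4) holds from the start of that interval with $C_0$ in place of $C$.* $\square$

*Proof.* Let $P_k$ be the matrix used at time $k$. Put $g_k=r$ if step $k$ makes an update, and $g_k=1$ otherwise. We claim that

$$|x(k+1)|_{P_{k+1}}\le g_k\big(\rho|x(k)|_{P_k}+|w(k)|_{P_k}\big).\tag{11}$$

This is trivial if $x(k+1)=0$. Without an update, it follows from Lemma 2, because $\sqrt{\mu r}\le\rho$. At an update, minimizing over $u$ in $z^\top H^+z\le r\,z^\top Hz$ gives $P_{k+1}\preceq rP_k$. Then (11) follows from Lemma 2, since $\sqrt\mu\le\rho$ and $r\ge1$.

All $g_k$ are at least one, and their product is at most $\kappa^{18d/\delta}$ by Lemma 1. By (8),

$$|z(k)|^2\le\frac{25d}{\delta}|x(k)|_{P_k}^2,\qquad P_k\preceq2\kappa(1+d\log\kappa)I.$$

Iterating (11) proves both bounds. The number of updates is bounded in Lemma 1, and the operation count follows from (5)–(7). ∎

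**Remark 1.** The last pair $(P,K)$ need not be valid for all of $\Omega$. The guarantee concerns the controller as a whole, including the updates it would make if challenged. Conversely, if the number of updates exceeds the stated bound, then the collected plants already form a set that is not $(\gamma,c)$-quadratically stabilizable. $\square$

### D. Beyond quadratic Lyapunov functions

An ellipsoid approximates any norm within $\sqrt n$, and this loss becomes small when spread over many steps. This is a standard device for the joint spectral radius [21]. For control design there is an obstacle: the state after several steps is not affine in the gain. Scenario trees [22] restore affinity, but they branch over all extreme plants. We branch only over the $p+1$ plants of (F2) and extrapolate to the others. The scheduling uses *any* plant that explains the measured transition.

Set

$$L=\Big\lceil\frac{\log(2\sqrt n)}{\log(1+\delta)}\Big\rceil,\qquad q=\sum_{j<L}(p+1)^j\le(p+2)^{L-1},\qquad\vartheta=2\beta(p+2).$$

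A vector $v\in\mathbb R^{mq}$ lists one input $v_s\in\mathbb R^m$ for each word $s$ of length less than $L$ over $\{0,\dots,p\}$. For $G_0,\dots,G_{L-1}\in\operatorname{conv}\Omega$ and $j<L$, define

$$u_j=\sum_{s\in\{0,\dots,p\}^j}\lambda_{s_0}(G_0)\cdots\lambda_{s_{j-1}}(G_{j-1})\,v_s,\qquad x_{j+1}=G_jz_j,\tag{12}$$

where $z_j=(x_j,u_j)$. Then $x_L=\mathbf G\,(x_0,v)$ for a matrix $\mathbf G=\mathbf G(G_0,\dots,G_{L-1})$. These matrices form a compact set. They define the *lifted system*, which has $n$ states and $mq$ inputs.

Since $|\lambda(G)|\le2\sqrt{p+1}\le p+2$, we have $|u_j|\le(p+2)^j|v|$. Induction on $j$ gives

$$|z_j|\le\vartheta^j|(x_0,v)|,\qquad\|\mathbf G\|\le\vartheta^L.\tag{13}$$

**Lemma 3.** *If $\Sigma$ is $(\gamma,c)$-LPV stabilizable and $\rho\le1$, the lifted system is $(\sqrt n\,\gamma^L,\,c\sqrt{nq})$-quadratically stabilizable.* $\square$

*Proof.* A *plan* from $x$ is a sequence of maps $u_k:(\operatorname{conv}\Omega)^k\to\mathbb R^m$, $k\ge0$, that are affine in each argument separately. It generates $x_0=x$ and $x_{k+1}=G_k(x_k,u_k)$, which are separately affine too. Each $u_k$ is determined, as in (12), by its values on tuples of basis plants. Call the plan *admissible* if $|z_k|\le\gamma^k$ for all $k$ and all arguments. Let $S$ be the set of states that have an admissible plan.

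Plans can be combined linearly, so $S$ is convex and symmetric. It lies in the unit ball. It is closed by a diagonal argument, since each $u_k$ is determined by finitely many bounded values.

The set $S$ also contains the ball of radius $1/c$. Indeed, under (3) the pair $(\chi,x)$ is multiplied at step $k$ by a matrix affine in $G(k)$, so the controller generates a plan. The bound on $|z_k|$ extends from $\Omega^k$ to $(\operatorname{conv}\Omega)^k$ by convexity in each argument.

Fix the first $L$ arguments of an admissible plan and divide its tail by $\gamma^L$. The result is again admissible, so $x_L\in\gamma^LS$. Thus every $x\in S$ has a vector $v$, with $|v|\le\sqrt q$, such that

$$\mathbf G(x,v)\in\gamma^LS\quad\text{for all }\mathbf G.\tag{14}$$

Take $P,x_i,\omega_i$ from (F1), and let $v_i$ correspond to $x_i$ in (14). Put $\mathbf K=\sum\omega_iv_ix_i^\top P$. For every $x$,

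$$(x,\mathbf Kx)=\sum_i\omega_i(x_i^\top Px)\,(x_i,v_i),$$

$$\sum_i\omega_i|x_i^\top Px|\le\sqrt n\Big(\sum_i\omega_i(x_i^\top Px)^2\Big)^{1/2}=\sqrt n\,|x|_P.$$

Hence $|\mathbf G(x,\mathbf Kx)|_P\le\sqrt n\,\gamma^L|x|_P$ and $|\mathbf Kx|\le\sqrt{nq}\,|x|_P$. The ellipsoid contains the ball of radius $1/c$, so $P\preceq c^2I$. Also $P^{-1}\preceq nI$, because $|x_i|\le1$. The pair $(nP,\mathbf K)$ therefore satisfies the definition, and $\sqrt n\,\gamma^L\le\rho^L/2\le1$. ∎

> **Algorithm 2: Lifted closed-loop CEGIS**
>
> **Initialization:** compute the basis in (F2). Start the learner of §III-A for the lifted system, with $(\gamma,\delta)$ replaced by $(\sqrt n\,\gamma^L,1)$.
>
> **Iteration** ($t=0,1,\dots$):
>
> • Compute $P,K$ from (5) and set $v=Kx(tL)$.
>
> ◦ For $j=0,\dots,L-1$: apply the input $u_j$ of (12), evaluated at $\hat G_0,\dots,\hat G_{j-1}$. Then choose $\hat G_j\in\operatorname{conv}\Omega$ minimizing $|x(tL+j+1)-\hat G_jz(tL+j)|^2$.
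>
> • Let $y=Px(tL+L)$. If $y\ne0$ and $(\mathbf G(\hat G_0,\dots,\hat G_{L-1}),y)$ is a counter-example, update $H$ by (7).

**Theorem 2.** *Let $\Sigma$ be $(\gamma,c)$-LPV stabilizable, $\delta\in(0,1]$ and $\rho\le1$. Put $D=n+mq=d^{O(\log(2n)/\delta)}$. Algorithm 2 uses $\operatorname{poly}(D)$ arithmetic operations and one least-squares problem over $\operatorname{conv}\Omega$ per step. It satisfies (4) with*

$$\log C=O\big(DL\log(\beta c(p+2)/\gamma)\big).\qquad\square$$

*Proof.* The true plant is feasible in the least-squares problem. Hence

$$x(tL+j+1)=\hat G_jz(tL+j)+e_j,\qquad|e_j|\le|w(tL+j)|.$$

Compare the actual block with the trajectory (12) generated by the $\hat G_j$ from $(x(tL),v)$. The inputs coincide, and after $j$ steps the states differ by at most $\beta^L\sum_{i<j}|w(tL+i)|$. The samples $x(tL)$ therefore follow the lifted system, with a *known* plant and a disturbance of norm at most $\beta^L\sum_{i<L}|w(tL+i)|$.

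The proof of Theorem 1 uses (10) only to obtain a member of the uncertainty set that satisfies the hypothesis of Lemma 2. The known lifted plant does so with equality. By Lemma 3 and (13), the lifted trajectory thus satisfies (4) with rate $2\sqrt n\,\gamma^L\le\rho^L$ and a constant $\tilde C$, where

$$\log\tilde C=O(D\log\tilde\kappa),\qquad\tilde\kappa=3nq^2c^4(\vartheta/\gamma)^{2L}.$$

For $k=tL+j$ with $0\le j<L$, (13) gives

$$|z(k)|\le\vartheta^L|(x(tL),v)|+\beta^L\sum_{tL\le i<k}|w(i)|.$$

If $i$ lies in a block $t'<t$, then $\rho^{L(t-1-t')}\le\rho^{k-1-i}\rho^{-2L}$. Substituting the lifted bound therefore yields (4) with $C=\tilde C(\vartheta/\rho)^{2L}$. The estimate of $\log C$ follows from $\log n=O(L)$ and $q\le(p+2)^L$. ∎

## IV. Computational aspects

### A. Cost of the verifier and finite precision

For interval uncertainty, (10) is solved by taking $\hat G_{ij}$ at its upper endpoint if $y_iz_j\ge0$ and at its lower endpoint otherwise. For a Frobenius ball, one moves from the center in the direction $yz^\top$. These are the two kinds of set in the examples of [5]. For a polytope given by inequalities, (10) is a linear program and the least-squares step of Algorithm 2 is a convex quadratic program.

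With rational interval data and rational $\gamma,\delta$, Algorithm 1 is polynomial in the bit model too. In (7), round the entries of the sum of the first two terms to multiples of $\tau/d$, and then add $2\tau I$. The rounding error has norm at most $\tau$, so this is an allowed choice of $R$. By (8), each updated entry is $\tau/d$ times an integer of $O(\log(d\kappa/\delta))$ bits. All gains thus have polynomial size. With $w=0$ and plants of bounded bit length, the bit length of the state grows at most linearly in $k$.

### B. Tradeoff induced by $\delta$ and $L$

Let $\gamma<1$ and $\delta=(1-\gamma)/2$, so that $\rho\le1-\delta$. Without disturbances, Algorithm 1 ensures $|x(k)|\le\epsilon|x(0)|$ for all $k$ beyond

$$O\big(\delta^{-2}d\log\kappa+\delta^{-1}\log(1/\epsilon)\big).$$

The settling time is thus polynomial, and no offline computation is needed.

In Algorithm 2 one may instead fix $L$. The same proof gives the rate $(2\sqrt n)^{1/L}\gamma$, provided this is at most one, and $D$ is then polynomial in $d$.

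## V. Worst-case examples

Two families of examples show that the transients above cannot be substantially reduced. Throughout, $w=0$, and the names of state components are local to each subsection.

### A. Interval uncertainty set

Let $\mathcal I_\gamma$ be the class of $(\gamma,n^2)$-quadratically stabilizable systems with rational data, $m\le n$, $\beta\le n$, a known $B$, and independent intervals for the entries of $A$.

A *polynomial-time controller* is a deterministic algorithm that receives the data and the measured states, and computes $u(0),\dots,u(k)$ in time polynomial in $k$ and the size of the data. We require this only on $\mathcal I_\gamma$, when $x(0)$ is a coordinate vector and each uncertain entry is always an endpoint or the midpoint of its interval.

For a fixed rational $\gamma<1$, Algorithm 1 with $\delta=(1-\gamma)/2$ is such a controller. It stabilizes all of $\mathcal I_\gamma$ with $C=\exp(O(n\log n))$. By definition, each member also has a static gain with a polynomial transient.

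**Theorem 3.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. There is a rational $\gamma<1$ such that:*

*i) no polynomial-time algorithm returns, for every system in $\mathcal I_\gamma$, a static or dynamic LTI controller with rational matrices that keeps every trajectory bounded;*

*ii) for every $\nu>0$ and every polynomial-time controller, there are systems in $\mathcal I_\gamma$, with $n$ arbitrarily large, on which some trajectory satisfies $|x(k)|\ge\exp(n^{1-\nu})|x(0)|>0$ for some $k\le n$.* $\square$

The proof chains many hard choices, each of which is exposed only after it has been made. This follows the spirit of lower bounds for counter-example computations [23]. Step 2 is a standard minimax argument, as in [24].

*Proof.* Put $\varepsilon=10^{-4}$ and $\omega=1/(1+\varepsilon)$. Fix a rational $\gamma\in(\sqrt\omega,1)$.

*Step 1: a hard scale.* For a graph with $h$ vertices, $e\ge1$ edges and Laplacian $\Lambda$, let $Q_0=\Lambda/(4e)+I/h$. By convexity,

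$$g_0:=\max_{\sigma\in[-1,1]^h}\sigma^\top Q_0\sigma=1+\frac{\text{maximum cut}}{e}\in[3/2,2].$$

Approximating $g_0$ within a factor $1.02$ approximates the maximum cut within $1.06<17/16$. By (F3), polynomial-size circuits cannot do so.

Call a graph *low* at scale $s$ if $\omega s\le g_0\le s$, and *high* if $g_0\ge1.01s$. Consider the scales $s_j=\frac32\omega^{-j}$, $j\ge0$, up to the first one that is at least $2$. Every graph is low at one of them.

Suppose that at each scale some polynomial-size circuits output $0$ on low graphs and $1$ on high graphs. The least $j$ with output $0$ would satisfy $\omega s_j\le g_0<1.01s_j$, which approximates $g_0$ within $1.02$. Hence some scale $s$ has no such circuits. Fix it and put $Q=Q_0/s$ and $g=g_0/s$. Low graphs have $g\in[\omega,1]$ and high graphs have $g\in[1.01,2]$. Since $\operatorname{tr}Q\le g$, we also have $I/(3h)\preceq Q\preceq2I$.

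*Step 2: hard distributions.* Let $S$ be any polynomial. We claim that, for infinitely many $h$, there are distributions on the low and on the high $h$-vertex graphs under which the acceptance probabilities of any circuit of size $S(h)$ differ by at most $1/10$.

Suppose not, and take any large $h$. If one class is empty, a constant circuit separates the two. Otherwise the minimax theorem gives a random circuit of size $S(h)+1$ whose mean output on any high graph exceeds its mean output on any low graph by at least $1/10$. By Hoeffding's inequality and a union bound over all graphs, the average of some $O(h^2)$ such circuits is everywhere within $1/30$ of this mean. Thresholding the average separates the classes, contradicting Step 1.

Now draw one graph from each distribution, independently, and order the pair at random. Replacing one graph at a time shows that a circuit of size $S(h)$ distinguishes the two orders with advantage at most $1/5$. Consequently:

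$(\ast)$ *Any circuit of size $S(h)$ that selects one member of the pair selects the high graph with probability at least $2/5$.*

*Step 3: the system.* Take $\ell$ stages, indexed cyclically. Stage $i$ has two channels $b\in\{0,1\}$, one carrying a low graph and the other a high graph, with data $Q_{ib},g_{ib}$. Its states are $\xi_i,a_{ib}\in\mathbb R$ and $y_{ib},f_{ib}\in\mathbb R^h$, and its input is $u_i\in\mathbb R$. Thus $n=\ell(4h+3)$. The dynamics are

$$a_{i0}^+=\omega(\xi_i-u_i),\qquad a_{i1}^+=\omega u_i,\qquad y_{ib}^+=\omega\sigma_{ib}a_{ib},\qquad f_{ib}^+=\omega Q_{ib}y_{ib},$$

$$\xi_{i+1}^+=\omega\big(\tilde\sigma_{i0}^\top f_{i0}+\tilde\sigma_{i1}^\top f_{i1}\big),$$

where $\sigma_{ib},\tilde\sigma_{ib}\in[-1,1]^h$ are uncertain. The uncertain entries of $A$ range over independent intervals, and $\beta=O(\sqrt h)$.

Consider the gain that sends $\xi_i$ entirely into the low channel, that is, $u_i=0$ or $u_i=\xi_i$. For each channel put

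$$U=g^2a^2+g\,y^\top Qy+g\,f^\top Q^{-1}f.$$

Omit the factor $\omega$ for the moment. Since $\sigma^\top Q\sigma\le g$ and $(\tilde\sigma^\top f)^2\le g\,f^\top Q^{-1}f$,

$$U^++(\tilde\sigma^\top f)^2\le U+g^2(a^+)^2.$$

The last term is at most $\xi_i^2$ in the low channel and is zero in the high one. Let

$$V=\sum_i\big[\xi_i^2+(1+\varepsilon)U_{i,\rm low}+(1+1/\varepsilon)U_{i,\rm high}\big].$$

The inequality $(s_1+s_2)^2\le(1+\varepsilon)s_1^2+(1+1/\varepsilon)s_2^2$ gives $V^+\le(1+\varepsilon)V$. Restoring $\omega$ gives $V^+\le\omega V$. The matrix of $V$ has condition number $O(h^2)$ and the gain has norm at most one. The system therefore lies in $\mathcal I_\gamma$ for large $h$.

*Step 4: the adversary.* Start from $\xi_1=1$, with all other states zero. Write $\xi_i,u_i$ for the values at time $4(i-1)$, and let $\sigma_{ib}^*$ be a maximizing sign vector for $Q_{ib}$. The adversary uses $\sigma_{ib}=\sigma_{ib}^*$ at time $4i-3$ and $\tilde\sigma_{ib}=\pm\sigma_{ib}^*$ at time $4i-1$. All other uncertain entries are zero. With suitable signs,

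$$|\xi_{i+1}|=\omega^4\big(g_{i0}|\xi_i-u_i|+g_{i1}|u_i|\big).\tag{15}$$

Say that the controller *selects* channel $1$ if $|u_i|>|\xi_i-u_i|$, and channel $0$ otherwise. By (15), $|\xi_{i+1}|\ge\omega^5|\xi_i|$ always. If the high channel is selected, then

$$|\xi_{i+1}|\ge\tfrac12\omega^4(1.01+\omega)|\xi_i|\ge1.005\,\omega^5|\xi_i|.\tag{16}$$

*Step 5: proof of ii).* Let $\ell=h^J$, where $J$ is an integer with $J/(J+1)>1-\nu$. Fix a stage $i$, the graphs of all other stages, and the vectors $\sigma^*$ of the earlier stages. The closed loop up to time $4(i-1)$ can then be simulated from the pair of graphs at stage $i$, without knowing their maximum cuts. So the selection at stage $i$ is computed by a circuit of size $S(h)$, where the polynomial $S$ depends only on the controller and on $J$.

Draw the $\ell$ pairs independently, as in Step 2. By $(\ast)$, the expected number of high selections is at least $2\ell/5$. Some system therefore produces at least $\ell/3$ of them, and for that system

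$$\log|x(4\ell)|\ge\ell\big(\tfrac13\log1.005-5\varepsilon\big)\ge\ell/1000.$$

This exceeds $n^{1-\nu}$ for large $h$.

*Step 6: proof of i).* Take $\ell=1$ and repeat the adversary's strategy every four steps. At time $4j$, an LTI controller applies $u=\theta\xi+u'$. Here $\theta$ is a fixed coefficient, and $u'$ depends on the other plant states and the controller state. At time $0$ we have $u'=0$.

For $j\ge1$, reversing both vectors $\tilde\sigma$ at time $4j-1$ reverses $\xi(4j)$ and leaves $u'$ unchanged. By convexity, one of the two signs makes (15) at least as large as it is with $u'=0$. If the controller selects the high channel at time $0$, then by (16) the adversary can multiply $|\xi|$ by at least $1.005\,\omega^5>1$ in every period. A controller that keeps all trajectories bounded must therefore select the low channel at time $0$. An algorithm returning such controllers contradicts $(\ast)$. ∎

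### B. Spherical uncertainty set with hidden vertices

An *oracle controller* is deterministic, has unlimited computing power, and measures the state. Its only other access to $\Omega$ is through queries: it submits a differentiable convex function and receives a minimizer over $\operatorname{conv}\Omega$, which lies in $\Omega$ if the function is linear. Algorithm 2 is an oracle controller, with polynomially many initial queries and one query per step.

**Theorem 4.** *Fix $\gamma,\delta\in(0,1]$. For infinitely many $n$ there is a time $T\ge n^{c_1\log n/\delta}$, with $c_1>0$ absolute, for which the following holds. Given an oracle controller that makes at most $\exp(n^{1/3})$ queries before time $T$, there are a $(\gamma,n)$-LPV stabilizable system with $m,\beta\le n$, valid oracle answers, and a trajectory with*

$$|x(T)|\ge\big((1+2\delta)\gamma\big)^T|x(0)|>0.$$

*In particular, (4) requires $\log C\ge\delta T/3$.*

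*If a nonlinear static feedback is allowed in place of (3) in the stabilizability hypothesis, the same holds with some $T\ge\exp(n^{1/3})$.* $\square$

*Proof.* For large $h$, set

$$\eta=h^{-1/4},\qquad\ell=\Big\lfloor\frac{\log h}{10\delta}\Big\rfloor,\qquad t=\frac1{(\ell+2)\eta}\ge2,\qquad N=\lfloor\eta^{1-\ell}\rfloor.$$

By (F4), given fewer than $\frac12e^{\sqrt h/2}$ vectors $g\in\mathbb R^h$, some unit vector $v$ satisfies

$$|v^\top g|\le\eta|g|\quad\text{for all of them}.\tag{17}$$

In particular, we can choose unit vectors $v_1,\dots,v_N$ with $|v_i^\top v_j|\le\eta$ for $i\ne j$.

*Step 1: the system.* The states are $\xi\in\mathbb R$ and $y_1,\dots,y_\ell,a_0,a_1,f\in\mathbb R^h$, and $u\in\mathbb R^h$. Thus $n=1+(\ell+3)h$. The dynamics are

$$y_1^+=\Delta_1\xi,\qquad y_j^+=\Delta_jy_{j-1}\quad(2\le j\le\ell),$$

$$a_0^+=y_\ell-u,\qquad a_1^+=u,\qquad f^+=M(a_0,a_1),\qquad\xi^+=\Delta_0f.$$

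The uncertain blocks vary independently. The row $\Delta_0$ has norm at most one, $\Delta_1\in\{v_i\}_i$, and $\Delta_j\in\{v_iv_i^\top\}_i$ for $j\ge2$. The block $M$ either lies in the unit operator-norm ball or is one of the *hidden vertices*

$$M_i(a_0,a_1)=t\,\tilde v_i\,v_i^\top a_{b_i},\qquad i=1,\dots,N.$$

The bits $b_i$ and the unit vectors $\tilde v_i$ are chosen in Step 3. Every plant has norm at most $t\le n$.

*Step 2: stabilizability, for all $b_i$ and $\tilde v_i$.* Use the following controller of the form (3):

$$\chi_{i1}^+=(v_i^\top\Delta_1)\xi,\qquad\chi_{ij}^+=(v_i^\top\Delta_jv_i)\chi_{i,j-1},\qquad u=\sum_{i:\,b_i=0}v_i\chi_{i\ell}.$$

The closed loop is a cycle of $\ell+3$ layers, and signals that start in different layers never interact. Follow one signal from $\xi=1$, and let $i_1,\dots,i_\ell$ be the indices of the blocks it meets. Then

$$|\chi_{i\ell}|\le\eta^{\#\{j:\ i_j\ne i\}}.$$

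The indices that do not occur contribute at most $N\eta^\ell\le\eta$ to $|u|$. There are two cases.

- If all $i_j$ equal $i$, then $y_\ell=v_i$ and $\chi_{i\ell}=1$. Hence $|a_{b_i}|\le\eta$ and $|a_{1-b_i}-v_i|\le\eta$. Every hidden vertex gives $|f|\le2t\eta\le1$.
- Otherwise $|y_\ell|\le\eta$ and $|u|\le(\ell+1)\eta$. Hence $|a_0|,|a_1|\le1/t$, and again every hidden vertex gives $|f|\le1$.

In both cases a matrix $M$ in the ball gives $|f|\le2$. So $|\xi|$ at most doubles in a period, and within the period the signal and its input together have norm at most $3|\xi|$. Before first reaching the layer $\xi$, a signal grows by a factor of at most $t$. With $\gamma_0=2^{1/(\ell+3)}$, we obtain

$$|z(k)|\le3t(\ell+3)\gamma_0^k|x(0)|\le n\gamma_0^k|x(0)|.$$

Multiplying every plant, and the controller's state update, by $\gamma/\gamma_0$ gives a $(\gamma,n)$-LPV stabilizable system. We apply this scaling at the end, since it does not affect the next argument.

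*Step 3: the adversary.* Start with $\xi=1$, all other states zero, and no hidden vertices. Answer each query using the vertices added so far. In period $i\le N$, use the index $i$ in all blocks $\Delta_1,\dots,\Delta_\ell$. Then $y_\ell=\xi v_i$, where $\xi$ is the value at the start of the period. Whatever input is applied, $v_i^\top a_0+v_i^\top a_1=\xi$. Choose $b_i$ with $|v_i^\top a_{b_i}|\ge|\xi|/2$.

We must add $M_i$ without invalidating earlier answers. For a past query $\varphi$ with answer $\hat G$, let $Y=[Y_0\ Y_1]$ be the block of $-\nabla\varphi(\hat G)$ in the position of $M$. There are at most $\exp(n^{1/3})<\frac12e^{\sqrt h/2}$ past queries. By (17), we can choose $\tilde v_i$ so that, for all of them,

$$\langle Y,M_i\rangle=t\,\tilde v_i^\top Y_{b_i}v_i\le t\eta\|Y\|\le\|Y\|\le\max_{\|M\|\le1}\langle Y,M\rangle.$$

The blocks vary independently, so adding $M_i$ does not change the maximum of $\langle-\nabla\varphi(\hat G),\cdot\rangle$ over the set. By the first-order optimality condition, every past answer remains a minimizer.

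Now play $M=M_i$, followed by $\Delta_0=\tilde v_i^\top$. This multiplies $|\xi|$ by at least $t/2$ over the period. After scaling, the factor is $(t/4)\gamma^{\ell+3}$. For large $h$,

$$(1+2\delta)^{\ell+3}\le e^6h^{1/5}\le t/4.$$

The growth bound thus holds at $T=N(\ell+3)$, and $N=\lfloor h^{(\ell-1)/4}\rfloor\ge n^{c_1\log n/\delta}$. Comparison with (4) gives $\log C\ge T\log\frac{1+2\delta}{1+\delta}\ge\delta T/3$.

*Step 4: nonlinear feedback.* Take $N=\lceil\exp(n^{1/3})\rceil$ instead, which (17) allows. Use $u=y_\ell$ if $y_\ell$ is a multiple of some $v_i$ with $b_i=0$, and $u=0$ otherwise. A signal coming from $\xi$ always reaches $y_\ell$ as a multiple of some $v_i$, of norm at most $|\xi|$. It is sent entirely into channel $1-b_i$, so the bounds of Step 2 hold. This feedback is homogeneous, so the scaling also applies. Step 3 is unchanged. ∎

## VI. Conclusion

Running the CEGIS learner in closed loop reduces its NP-hard verifier to linear optimization. Interval systems that are quadratically stabilizable by a linear gain can therefore be controlled in polynomial time, with an arbitrarily small loss in decay rate. The price is an exponential transient. On the class of §V-A it lies between $\exp(n^{1-\nu})$, for infinitely many $n$ and assuming $\mathrm{NP}\not\subseteq\mathrm{P/poly}$, and $\exp(O(n\log n))$. Scheduling on reconstructed plants extends the guarantee to every linear controller, at quasi-polynomial cost for fixed accuracy.

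The lower bound of Theorem 4 uses a gain-scheduled benchmark. We leave open whether polynomial cost and log-transient suffice to match the best LTI controller, as well as the case of output feedback.
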